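# Minimax Excess Mass Estimates and Tests for Convex Clusters

Claude

*Autonomous unpublished manuscript*

We determine how accurately the excess mass of a multivariate distribution can be estimated, and how small an excess mass difference can be detected, when clusters are represented by a fixed number of convex sets. For uniformly bounded densities on the unit cube of $\mathbf R^d$, both problems have the minimax rate $n^{-1/2}$ for $d\le2$, $n^{-1/2}(\log n)^{3/4}$ for $d=3$, and $n^{-2/(d+1)}$ for $d\ge4$. The estimate and the test statistic of Müller and Sawitzki attain these rates. For $d\le6$ the rates remain the same if the true clusters at the given level are known to be convex. For $d\ge4$, even convexity of all level sets improves the rate of estimation by at most a logarithmic factor. The main lower bounds are obtained by hiding mass along a random convex surface.

KEY WORDS: Density contour cluster; Goodness of fit; Multimodality; Nonsmooth functional.

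## 1. INTRODUCTION

We show that the excess mass method, applied with convex sets to bounded densities on a cube, has the best possible worst-case rate in every dimension. The reason is that a distribution can have a real excess mass as large as the spurious one found by the method, and still produce samples that look uniform.

Müller and Sawitzki (1991) measured the strength of a mode by the probability mass above a density level. They defined this functional in any dimension. On the line they obtained an estimate with a square-root rate and a test for multimodality with a guaranteed level, neither of which needs a bandwidth. In higher dimensions the shape of a cluster has to be restricted. Hartigan (1987) used convex sets in the plane, Nolan (1991) used ellipsoids, and Polonik (1995) developed the theory for general classes of sets.

For convex sets the usual proof of the square-root rate stops at $d=2$. From $d=3$ on, the normalized empirical process is unbounded (Dudley 1982). Its order for $d\ge4$ is given by Kur, Dagan, and Rakhlin (2019) and Han (2021). These results concern the empirical distribution. They do not say whether some other procedure does better.

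There are good reasons to expect that one would. Nonsmooth functionals can often be estimated faster than by substitution, with a logarithmic gain (Lepski, Nemirovski, and Spokoiny 1999; Cai and Low 2011). Butucea, Mougeot, and Tribouley (2007) found such a gain for the excess mass of a smooth density. For testing a simple hypothesis, the gain over estimation is typically a power of $n$ (Ingster and Suslina 2003).

We prove that neither gain exists here. Up to constants, it is as hard to detect that an excess mass is positive as it is to estimate the probabilities of all convex sets. Together with a second lower bound, this settles the reach of the square-root rate. For bounded densities on a cube whose clusters at the given level are convex, that rate is attainable if and only if $d\le2$.

Our construction follows the principle of Arias-Castro, Candès, Helgason, and Zeitouni (2008), who hid a signal along the unpredictable paths of Benjamini, Pemantle, and Peres (1998). The new ingredients are a random convex surface with an exponential bound on its overlap with an independent copy, and a profile that hides mass on all scales at once.

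Section 2 fixes the notation, and Section 3 explains the construction informally. Section 4 gives the test. The results are stated in Section 5 and proved in Appendix A. Appendix B supplies an auxiliary upper bound for $d=3$.

## 2. EXCESS MASS OVER CONVEX SETS

Let $F_n$ be the empirical distribution of a sample $X_1,\dots,X_n$ from a distribution $F$ on $\mathbf R^d$ with density $f$. Write $|K|$ for the volume of $K$, and put
$$H_\lambda(K)=F(K)-\lambda|K|,\qquad H_{n,\lambda}(K)=F_n(K)-\lambda|K|.$$
The excess mass at level $\lambda$ is $\mathbf E(\lambda)=\int(f-\lambda)^+$. Its version for $M$ clusters and the corresponding estimate are
$$\mathbf E_M(\lambda)=\sup\sum_{j=1}^M H_\lambda(K_j),\qquad \mathbf E_{n,M}(\lambda)=\sup\sum_{j=1}^M H_{n,\lambda}(K_j).\tag{1}$$
The suprema extend over pairwise disjoint convex sets, which we take to be compact and possibly empty. On the line this is the definition of Müller and Sawitzki. For $d\ge2$ connectedness alone would not suffice, because a curve of volume zero passes through all the data.

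If $\{f\ge\lambda\}$ is a union of at most $M$ disjoint convex sets, the *$\lambda$-clusters*, then $\mathbf E_M(\lambda)=\mathbf E(\lambda)$. For any $F$, writing $\|\mu\|=\sup_K|\mu(K)|$ with $K$ convex, we have
$$\sup_\lambda|\mathbf E_{n,M}(\lambda)-\mathbf E_M(\lambda)|\le M\|F_n-F\|.\tag{2}$$
The norm can be computed over polytopes with rational vertices, so it is measurable.

Fix $d\ge1$, $M\ge1$, and numbers $1<\lambda<B$. We consider three nested classes:

- $\mathcal F$ consists of the distributions on $[0,1]^d$ with density at most $B$.
- $\mathcal F_M(\lambda)$ consists of those in $\mathcal F$ for which $\{f\ge\lambda\}$ is a union of at most $M$ disjoint convex sets.
- $\mathcal U$ consists of those in $\mathcal F$ whose level sets are all convex. We call them unimodal.

The rate of interest is
$$r_n=\begin{cases}n^{-1/2},&d\le2,\\ n^{-1/2}(\log n)^{3/4},&d=3,\\ n^{-2/(d+1)},&d\ge4.\end{cases}$$
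Expectation is denoted by $\mathbb E$. Positive constants $c,C$ may depend on the fixed parameters, but not on $n$ or $F$.

*Example.* Let $U$ be the uniform distribution on a box of volume $1/\lambda$ in the unit cube. Under $U$ we have $\mathbf E_M(\lambda)=0$, whereas $\mathbf E_{n,1}(\lambda)=\sup_K(F_n-U)(K)$. The estimate is biased upward, and one would like to correct it. Theorem 1 shows that a correction which succeeds at $U$ must fail elsewhere. We keep the notation $U$ throughout.

## 3. CLUSTERS THAT A SAMPLE DOES NOT REVEAL

This section is heuristic. Start from $U$, choose a convex surface, and move a little mass from just outside the surface to just inside it. The result has one convex $\lambda$-cluster, whose excess mass is the amount moved. If the surface is random, the change is undetectable as long as two independent versions of it are nearly orthogonal.

Two such layers contribute little to the inner product where they cross at an angle, because the positive and negative parts cancel. The dangerous places are those where the surfaces nearly agree in both height and slope. We therefore give the surface a random height and a random slope on every dyadic scale. Near tangency then becomes so rare that the inner product has an exponential moment. For $d\ge4$ this hides a layer of thickness $n^{-2/(d+1)}$.

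For $d=3$ each of $L\asymp\log n$ scales can carry the same amount of mass. Convexity allows a curvature perturbation of order $L^{-1/2}$ per scale, as in the construction of Shor (1986) for monotone curves. Each scale then carries mass of order $n^{-1/2}L^{-1/4}$. We superimpose the scales by using the profile $1/y$, where $y$ is the signed height above the surface. This is the kernel of the Hilbert transform, so its autocorrelation is a point mass. The hidden masses add up to $n^{-1/2}L^{3/4}$, while the inner product stays bounded.

## 4. A TEST FOR MULTIMODALITY WITH GUARANTEED LEVEL

Consider the hypothesis that, at every positive level, the level set of $f$ is a union of at most $M$ disjoint convex sets. Put
$$\Delta(F)=\sup_{t>0}\big(\mathbf E_{M+1}(t)-\mathbf E_M(t)\big),\qquad \Delta_n=\sup_{t>0}\big(\mathbf E_{n,M+1}(t)-\mathbf E_{n,M}(t)\big).$$
Under the hypothesis $\Delta(F)=0$. A positive value indicates an additional cluster or a nonconvex one. By (2),
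$$|\Delta_n-\Delta(F)|\le(2M+1)\|F_n-F\|.\tag{3}$$

*A Critical Value From the Data.* For $d\ge2$ the law of $\|F_n-F\|$ depends on $F$. We bound it by the Rademacher method of Koltchinskii (2001). With independent fair signs $\sigma_i$, let
$$R_n=\mathbb E_\sigma\sup_K\Big|\frac1n\sum_i\sigma_i1_K(X_i)\Big|,\qquad \kappa_\alpha=(2M+1)\Big(2R_n+3\sqrt{\frac{\log(1/\alpha)}{2n}}\Big).$$
The *excess difference test* rejects when $\Delta_n>\kappa_\alpha$.

*The Level.* The symmetrization inequalities state that
$$\mathbb E\|F_n-F\|\le2\,\mathbb ER_n,\qquad \mathbb ER_n\le2\,\mathbb E\|F_n-F\|+n^{-1/2}.\tag{4}$$
Changing one observation changes $\|F_n-F\|-2R_n$ by at most $3/n$. By the bounded differences inequality, this variable exceeds $t>0$ with probability at most $e^{-2nt^2/9}$. Hence, by (3), the test has level $\alpha$ for every $n$ and every density satisfying the hypothesis. No bound on the density or its support is needed for this. (For the standard inequalities used here and in Appendix B, see Boucheron, Lugosi, and Massart 2013.)

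## 5. MINIMAX RATES OF ESTIMATES AND TESTS

The upper bounds rest on the following fact.

**Proposition 1.** For $n\ge2$, $\ \sup_{F\in\mathcal F}\mathbb E\|F_n-F\|\le Cr_n$.

For $d\ne3$ this is known. The convex subsets of the cube have $L_1(F)$ bracketing entropy $O(\epsilon^{-a})$ with $a=(d-1)/2$ (Bronshtein 1976); for $d=1$ one can take $a=1/2$. For a class of sets with such an entropy bound and $a\neq1$, the expected supremum is $O(\max(n^{-1/2},n^{-1/(a+1)}))$ (Han 2021, Th. 2.3). For $d=3$ entropy alone gives a factor $\log n$, so we include a proof in Appendix B.

The main result is the next theorem. A prior $\Pi$ on $\mathcal F$ is called *$\eta$-hidden* if the law $\int F^n\,d\Pi(F)$ of the sample differs from $U^n$ by at most $\eta$ on every event.

**Theorem 1.** For every $\eta>0$ there is a $c>0$ such that, for all large $n$, there are $\eta$-hidden priors $\Pi_1,\Pi_2$ on $\mathcal F$ with the following properties.

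1. Under $\Pi_1$, almost surely $\mathbf E_1(\lambda)\ge cr_n$.
2. Under $\Pi_2$, almost surely $\Delta(F)\ge cr_n$.
3. If $d\le6$, then $\{f\ge\lambda\}$ is one convex body under $\Pi_1$ and a union of $M+1$ disjoint convex bodies under $\Pi_2$.

For a class $\mathcal G$, let $\mathcal R_n(\mathcal G)=\inf_T\sup_{F\in\mathcal G}\mathbb E|T-\mathbf E_M(\lambda)|$, where $T$ ranges over all estimates. On $\mathcal F_M(\lambda)$ and on $\mathcal U$, the target is the full excess mass $\mathbf E(\lambda)$.

**Theorem 2.** The following statements hold for all large $n$.

1. In every dimension,
$$cr_n\le\mathcal R_n(\mathcal F)\le\sup_{F\in\mathcal F}\mathbb E\sup_t|\mathbf E_{n,M}(t)-\mathbf E_M(t)|\le Cr_n.$$
2. If $d\le6$, then $\mathcal R_n(\mathcal F_M(\lambda))\ge cr_n$.
3. If $d\ge4$, then $\mathcal R_n(\mathcal U)\ge cr_n(\log n)^{-(d-1)/(d+1)}$.

In particular, $\mathbf E(\lambda)$ can be estimated at a square-root rate uniformly over $\mathcal F_M(\lambda)$ if and only if $d\le2$.

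**Theorem 3.** Let $\alpha,\beta>0$ with $\alpha+\beta<1$. There are constants $c,C$ such that the following holds for all large $n$.

1. The excess difference test has power at least $1-\beta$ at every $F\in\mathcal F$ with $\Delta(F)\ge Cr_n$.
2. Every test with level $\alpha$ at the single distribution $U$ has power less than $1-\beta$ at some $F\in\mathcal F$ with $\Delta(F)\ge cr_n$. If $d\le6$, this $F$ can be taken in $\mathcal F_{M+1}(\lambda)$.

Theorem 1 also determines the cost of testing goodness of fit. Since $\|F-U\|\ge\mathbf E_1(\lambda)$, the smallest distance $\|F-U\|$ that can be detected uniformly over $\mathcal F$ has order $r_n$. Distinguishing $F=U$ from $\|F-U\|\ge\epsilon$ thus takes on the order of $\epsilon^{-2}\log^{3/2}(1/\epsilon)$ observations for $d=3$, and $\epsilon^{-(d+1)/2}$ for $d\ge4$. By Proposition 1, samples of the same order suffice to estimate $F$ itself to within $\epsilon$.

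Two gaps remain for the smaller classes. The rate is determined only up to a logarithmic factor for $\mathcal F_M(\lambda)$ with $d\ge7$, and for $\mathcal U$ with $d\ge3$. In particular, the densities of Theorem 1 are not unimodal, and we do not decide whether the square-root rate is attainable on $\mathcal U$ when $d=3$.

## APPENDIX A: PROOFS

Put $q=d-1$, write points as $(x,y)\in\mathbf R^q\times\mathbf R$, and let $\langle t\rangle=1+|t|$.

*The Random Surface.* Let $q\ge2$. Fix a smooth function $\varphi$ that equals 1 on $[0,1]^q$ and has support in $(-1,2)^q$. Define
$$W(x)=\sum_{k\in\mathbf Z^q}\varphi(x-k)\big(\xi_k+\zeta_k\cdot(x-k)\big).$$
Here the $\xi_k$ and all coordinates of the $\zeta_k$ are independent, with one symmetric, compactly supported $C^\infty$ density.

The field $W$ is centered. Its derivatives of orders 0 to 3 are bounded by a nonrandom constant. Its restrictions to the cubes $k+[0,1]^q$ are independent as $k$ runs through one residue class modulo 3.

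If $x,x'$ lie in the same cube $k+[0,1]^q$, then for every $m$
$$\big|\mathbb E e^{i\omega W(x)+i\omega'W(x')}\big|\le C_m\langle\omega+\omega'\rangle^{-m}\langle\omega|x-x'|\rangle^{-m}.\tag{A.1}$$
Indeed, the vector $(\xi_k,\zeta_k)$ has a rapidly decreasing characteristic function. Its coefficient in the exponent is
$$\big(\omega+\omega',\ (\omega+\omega')(x'-k)+\omega(x-x')\big),$$
which has length at least $c(|\omega+\omega'|+|\omega||x-x'|)$.

With independent copies $W_j$ of $W$, put
$$w(x)=\sum_{j=0}^L a_jW_j(2^{-j}x),\qquad a_j=2^{\nu j},\qquad \nu=\begin{cases}2,&q=2,\\2-1/(2q),&q\ge3.\end{cases}$$

**Lemma A.1.** Let $s=0$ if $q=2$, and let $s\ge(q-1)/2$ if $q\ge3$. Let $R(y)=\int\rho(\omega)e^{i\omega y}d\omega$ be real, with $|\rho(\omega)|\le A_m|\omega|^s\langle\omega\rangle^{-m}$ for every $m$. For an independent copy $w'$ of $w$, put
$$\Lambda=\int_{[0,2^L]^q}R\big(w(x)-w'(x)\big)\,dx.$$
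Then $\mathbb Ee^{t\Lambda}\le e^{Ct}$ for $0\le t\le t_0$. The constants $C$ and $t_0>0$ depend only on $q$, $s$, the $A_m$, and the law of $W$.

*Proof.* In both cases
$$\nu(s+1)\ge q,\qquad 2s+1\ge q-1,\qquad 2q-1-\nu q\le-\tfrac12.\tag{A.2}$$
For $0\le j\le L+1$ let $v_j(x)=\sum_{l=j}^L a_l(W_l-W_l')(2^{-l}x)$. Let $\mathcal A_j$ be the $\sigma$-field generated by the fields in this sum, so that $\mathcal A_{L+1}$ is trivial.

*Step 1: One point.* We have
$$Z_j(x):=\mathbb E[R(v_0(x))\mid\mathcal A_j]=\int\rho_j(x,\omega)e^{i\omega v_j(x)}d\omega,$$
where $\rho_j(x,\omega)=\rho(\omega)\,\mathbb Ee^{i\omega(v_0-v_j)(x)}$. Moreover,
$$|\rho_j(x,\omega)|\le C_m|\omega|^s\langle a_j\omega\rangle^{-m}.$$
For $j=0$ this is the assumption. For $j\ge1$ it follows from (A.1) applied to $W_{j-1}$. Hence $|Z_j|\le Ca_j^{-s-1}\le C2^{-jq}$.

Let $\mathcal D_j$ be the partition of $[0,2^L]^q$ into cubes of side $2^j$, and put $I_Q=\int_QZ_j$ for $Q\in\mathcal D_j$. Then $|I_Q|\le C$. Taking $j=L+1$ in the bound for $Z_j$ gives $|\mathbb E\Lambda|\le C$.

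*Step 2: Two points.* We claim that for $j\le l\le L$ and $P\in\mathcal D_l$,
$$\sum_{Q\in\mathcal D_j,\,Q\subset P}\mathbb E[I_Q^2\mid\mathcal A_{l+1}]\le C2^{-(l-j)/2}.\tag{A.3}$$
Let $x,x'\in Q$ and $b=\max(a_j,\,a_l2^{-l}|x-x'|)$. Note that $b\le\sqrt q\,a_l$. Apply (A.1) to $W_l$ and substitute $\sigma=\omega+\omega'$. For large $m$ this gives
$$\begin{aligned}\big|\mathbb E[Z_j(x)Z_j(x')\mid\mathcal A_{l+1}]\big|&\le C\iint|\omega|^s(|\omega|+|\sigma|)^s\langle b\omega\rangle^{-m}\langle a_l\sigma\rangle^{-m}d\omega\,d\sigma\\&\le Ca_l^{-1}b^{-2s-1}\\&\le Ca_l^{-1}a_j^{q-2s-2}\big(a_l2^{-l}|x-x'|\big)^{1-q}.\end{aligned}$$
The last line uses $2s+1\ge q-1$. Integrate this bound over $x\in P$ and $|x'-x|\le\sqrt q\,2^j$. By (A.2), the sum in (A.3) is at most
$$C2^{l(2q-1)}2^j(a_j/a_l)^qa_j^{-2s-2}\le C2^{(l-j)(2q-1-\nu q)}\le C2^{-(l-j)/2}.$$

*Step 3: A supermartingale.* Let $\theta=2^{1/4}$ and $\Lambda_l=\mathbb E[\Lambda\mid\mathcal A_l]$. For $0\le l\le L+1$ put
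$$Y_l=\sum_{j<l}\theta^{l-j}\sum_{Q\in\mathcal D_j}\mathbb E[I_Q^2\mid\mathcal A_l].$$
For $P\in\mathcal D_l$, let $T_P$ be the part of this sum with $Q\subset P$. Applying (A.3) to the $2^q$ children of $P$ gives $0\le T_P\le C$. Likewise $Y_{L+1}\le C$. For $l\le L$ we have
$$\Lambda_l=\sum_{P\in\mathcal D_l}I_P,\qquad Y_{l+1}=\theta\sum_{P\in\mathcal D_l}\mathbb E[I_P^2+T_P\mid\mathcal A_{l+1}].$$

Put $p=3^q$ and $G_P=tI_P+2pt^2T_P$. If $t_0$ is small, then $|pG_P|\le1$ and
$$G_P+pG_P^2\le tI_P+2pt^2\theta(I_P^2+T_P).$$
Given $\mathcal A_{l+1}$, the variable $G_P$ depends only on the restrictions of $W_l$ and $W_l'$ to $2^{-l}P$. So the $G_P$ fall into $p$ classes, each consisting of conditionally independent variables. Hölder's inequality and the bound $e^z\le1+z+z^2$ for $|z|\le1$ give
$$\begin{aligned}\mathbb E\big[e^{t\Lambda_l+2pt^2Y_l}\mid\mathcal A_{l+1}\big]&\le\prod_P\mathbb E[e^{pG_P}\mid\mathcal A_{l+1}]^{1/p}\\&\le\exp\sum_P\mathbb E[G_P+pG_P^2\mid\mathcal A_{l+1}]\\&\le e^{t\Lambda_{l+1}+2pt^2Y_{l+1}}.\end{aligned}$$
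Since $\Lambda_0=\Lambda$ and $Y_0=0$, iteration yields $\mathbb Ee^{t\Lambda}\le\exp(t\,\mathbb E\Lambda+2pt^2Y_{L+1})\le e^{Ct}$. ∎

**Lemma A.2.** Let $d\ge1$, $0<\eta<1$, and $S=[0,1]^q\times[-1,1]$. There are constants $c_1,C_1>0$ with the following property. For all large $n$ there are a random convex set $K_g\subset S$ and a random function $g$, vanishing off $S$, such that $|g|\le\eta$, $\int g=0$, and

- (a) $\mathbb E\exp(n\int gg')\le1+\eta^2$ for an independent copy $g'$;
- (b) $\int|g(x,y)|\,dy\le C_1r_n$ for every $x$;
- (c) $\int_{K_g}g\ge c_1r_n$ with probability at least $1-\eta$;
- (d) if $d\le6$, then $g\ge0$ on $K_g$ and $g\le0$ off $K_g$.

*Proof.* For $d\le2$, take $g=\gamma n^{-1/2}\operatorname{sgn}(y)1_S$ with a small constant $\gamma$, and let $K_g$ be the upper half of $S$.

Let $d\ge3$. We shall choose $N=2^L$, numbers $\epsilon,\gamma>0$, a profile $\psi$ with $|\psi|\le1$ and $\int\psi=0$, and a set $G\subset[0,1]^q$. Given these, put
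$$h=\frac{\epsilon}{N^2},\qquad u(x)=\frac{|x|^2}{4q}+h\,w(Nx),\qquad g(x,y)=\gamma1_G(x)\,\psi\Big(\frac{y-u(x)}h\Big).$$
The profile will vanish off $[-N^2,N^2]$. Since $|hw|\le C\epsilon$, for small $\epsilon$ the function $g$ vanishes off $S$ and has integral zero. With $R_\psi(z)=\int\psi(y)\psi(y+z)\,dy$, a change of variables gives
$$n\int gg'=t\int_{N(G\cap G')}R_\psi\big(w(x)-w'(x)\big)\,dx,\qquad t=n\gamma^2\epsilon N^{-d-1}.\tag{A.4}$$

*The case $d\ge4$.* Choose $n^{1/(d+1)}\le N<2n^{1/(d+1)}$ and $G=[0,1]^q$. The Hessian of $h\,w(Nx)$ has norm at most $C\epsilon\sum_j2^{(\nu-2)j}\le C\epsilon$. Thus $u$ is convex for a small fixed $\epsilon$. Let $K_g=\{(x,y)\in S:y\ge u(x)\}$.

Take a fixed smooth $\psi$ with support in $[-1,1]$ and $\int_0^1\psi>0$, as follows.

- If $d\le6$, let $\psi$ be odd and nonnegative on $[0,1]$. Put $s=2$.
- If $d\ge7$, let $\psi$ be the $d$th derivative of a smooth bump whose $(d-1)$th derivative is negative at 0. Put $s=2d$.

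In both cases $s\ge(q-1)/2$, and $R_\psi$ satisfies the assumption of Lemma A.1 with $\rho=|\hat\psi|^2/2\pi$. Since $t\le\gamma^2$, a small constant $\gamma\le\eta$ gives (a). Properties (b) and (c) hold because $h\asymp r_n$, and (d) follows from the sign of $\psi$.

*The case $d=3$.* Choose $n^{1/8}\le N<2n^{1/8}$ and $\epsilon=\epsilon_0L^{-1/2}$. Now $u$ need not be convex, but it lies above most of its tangent planes. To see this, let
$$m(x)=\max_{0\le k\le L}\Big|\sum_{j=k}^L(\nabla^2W_j)(2^{-j}Nx)\Big|.$$
The summands are independent, centered, and bounded. Doob's inequality gives $\mathbb E\,m(x)\le C\sqrt L$.

Let $z=Nx$, $z'=Nx'$, and $\delta=|z'-z|$. Consider the remainder $w(z')-w(z)-\nabla w(z)\cdot(z'-z)$. A term of $w$ with $2^j\ge\delta$ contributes its quadratic Taylor term plus $O(2^{-j}\delta^3)$. A term with $2^j<\delta$ contributes $O(4^j+2^j\delta)$. So the remainder is at most $(m(x)+C_0)\delta^2$ in absolute value, for a constant $C_0$. Therefore
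$$u(x')-u(x)-\nabla u(x)\cdot(x'-x)\ge\big(\tfrac18-\epsilon(m(x)+C_0)\big)|x'-x|^2.$$

Let $G=\{x\in[0,1]^2:\epsilon(m(x)+C_0)\le1/8\}$. By Markov's inequality, $\Pr[x\notin G]\le C\epsilon_0$ for each $x$. For small $\epsilon_0$ it follows that $|G|\ge1/2$ with probability at least $1-\eta$.

Let $K_g$ consist of the points of $S$ on or above all tangent planes of $u$ at points of $G$. This set is convex, and its section over any $x\in G$ is $[u(x),1]$.

For the profile take
$$\Psi(y)=\frac y{1+y^2}-\frac y{N^2+y^2},\qquad\psi=\Psi\,1_{[-N^2,N^2]}.$$
The function $\Psi$ is odd and has the sign of $y$, which gives (d). It satisfies $\int_0^\infty\Psi=\log N$ and $|\Psi(y)|\le N^2|y|^{-3}$. Its Fourier transform is $-i\pi\operatorname{sgn}(\omega)(e^{-|\omega|}-e^{-N|\omega|})$. In terms of the Cauchy densities $p_b(z)=b/(\pi(b^2+z^2))$, we obtain
$$R_\Psi=\pi^2(p_2-2p_{N+1}+p_{2N}),\qquad |R_\psi-R_\Psi|\le2\|\Psi\|_1\|\Psi-\psi\|_\infty\le\frac{4\log N}{N^4}.$$

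Hence $R_\psi\le R+N^{-2}$, where $R=\pi^2(p_2+p_{2N})$. This $R$ satisfies the assumption of Lemma A.1 with $s=0$, uniformly in $N$. As $R\ge0$, we can enlarge the domain of integration in (A.4) to get $n\int gg'\le t(\Lambda+1)$. Thus (a) holds when $t$ is a small constant.

This choice means $\gamma=N^2\sqrt{t/(n\epsilon)}$, which tends to zero. Finally,
$$\int|g(x,y)|\,dy\le2\gamma h\log N,\qquad\int_{K_g}g\ge|G|\,\gamma h(\log N-1).$$
Since $\gamma h\log N=\sqrt{t\epsilon/n}\,\log N\asymp n^{-1/2}L^{3/4}$, (b) and (c) follow. ∎

*Proof of Theorem 1.* It suffices to construct $2\eta$-hidden priors for small $\eta$ with $\lambda(1+\eta)<B$. Let $k=0$ for $\Pi_1$ and $k=M$ for $\Pi_2$. For a constant $D>2$ chosen below, let $\Omega=[0,1]^q\times[-1,kD+1]$, which has volume $V=kD+2$.

Affine maps preserve excess masses if the levels are rescaled with the densities. So we may work in coordinates in which $U$ is uniform on $\Omega$ and $\lambda=1/V$. Put
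$$\bar g(x,y)=\sum_{j=0}^kg(x,y-jD),\qquad f=V^{-1}(1+\bar g)1_\Omega.$$
The likelihood ratio of the mixture with respect to $U^n$ has second moment
$$\mathbb E\Big(1+\frac{k+1}V\int gg'\Big)^n\le\mathbb E\exp\Big(\frac{k+1}V\,n\int gg'\Big)\le1+\eta^2.$$
The last step uses (a), Jensen's inequality, and $k+1\le V$. The prior is therefore $\eta/2$-hidden. Conditioned on the event in (c), it is $3\eta/2$-hidden, and $\mathbf E_1(\lambda)\ge c_1r_n/V$. This proves part 1.

For part 2, let $\tau=c_1r_n/4$ and $\lambda'=(1+\tau)/V$. It suffices to consider convex sets $K\subset\Omega$, for which
$$J(K):=VH_{\lambda'}(K)=\int_K\bar g-\tau|K|.$$
Let $\Gamma=\sup_{K\subset S}J(K)$. Then $\Gamma\ge J(K_g)\ge c_1r_n/2$. The translates $S_j=S+(0,jD)$ are disjoint, so $V\mathbf E_{M+1}(\lambda')\ge(M+1)\Gamma$.

We claim that, for large $D$, every convex $K\subset\Omega$ satisfies
$$J(K)\le\Big(1+\frac1{2M}\Big)\Gamma.\tag{A.5}$$
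Suppose not. We have $J(K)\le\sum_{j=0}^MJ(K\cap S_j)$, and each term is at most $\Gamma$. Hence two terms, with indices $j\ne j'$, exceed $\Gamma/(2M^2)$.

By (b), the projection of $K\cap S_j$ on $\mathbf R^q$ has volume at least $c_1/(4M^2C_1)$. Being convex, it contains a simplex of volume at least $c_2>0$, with $c_2$ independent of $D$ and $n$. Lift the vertices of this simplex to $K\cap S_j$, and add a point of $K\cap S_{j'}$. Measure heights from $jD$, and expand the determinant of the resulting simplex along the column of heights. This gives
$$|K|\ge c_2(D-1)/d-1.$$
For $d=1$ the same bound holds directly, with $c_2=1$. For a large constant $D$ we get $J(K)\le(M+1)C_1r_n-\tau|K|<0$, a contradiction.

By (A.5), $V\mathbf E_M(\lambda')\le(M+\frac12)\Gamma$. Thus $\Delta(F)\ge\Gamma/(2V)$, which proves part 2.

For part 3, let $K^*$ be the union of the $k+1$ translates of $K_g$. By (d), $f\ge\lambda$ on $K^*$ and $f\le\lambda$ elsewhere. Replace $f$ by
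$$(1-n^{-2})f+n^{-2}1_{K^*}/|K^*|.$$
The level set at $\lambda$ is now exactly $K^*$. Since $|K^*|\ge c_1r_n$, the bound on the density is preserved for large $n$. Each excess mass changes by at most $n^{-2}$, and the law of the sample by at most $1/n$. ∎

*Proof of Theorem 2.* The upper bound follows from (2) and Proposition 1.

For the lower bounds in parts 1 and 2, take $\Pi_1$ with $\eta=1/2$. The target is 0 under $U$ and at least $cr_n$ under $\Pi_1$. For any estimate $T$, the probability of $T>cr_n/2$ under $U$ and the probability of $T\le cr_n/2$ under the mixture add up to at least $1/2$. So the maximal risk is at least $cr_n/8$.

Part 3 uses the moment matching method of Lepski et al. (1999). For each $k\ge1$ there are distributions $\pi_0,\pi_1$ on $[-1,1]$ that have the same first $k$ moments and whose first absolute moments differ by at least $c/k$ (see also Cai and Low 2011).

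Choose $\gamma>0$ with $1\le\lambda(1-\gamma)$ and $\lambda(1+\gamma)\le B$. Choose a closed ball $A$ in the cube with $B|A|\le1$. Let $v=(\log n)/n$. A cap of $A$ with volume $v$ has angular radius of order $v^{1/(d+1)}$. So there are $N\asymp v^{-(d-1)/(d+1)}$ pairs of such caps, all disjoint, each cut off by an open half-space.

For $\theta\in[-1,1]^N$ define $f_\theta$ as follows. It equals $\lambda(1+\gamma\theta_i)$ and $\lambda(1-\gamma\theta_i)$ on the two caps of pair $i$. It equals $\lambda(1+\gamma)$ on the rest of $A$. On the rest of the cube it equals the constant that makes the total mass 1. This constant lies in $[0,1]$ and does not depend on $\theta$.

Every nonempty level set is the cube or the ball with some caps removed. Hence the distribution belongs to $\mathcal U$, and
$$\mathbf E(\lambda)=\text{const}+\lambda\gamma v\sum_i|\theta_i|.$$

Draw the $\theta_i$ independently from $\pi_0$, or independently from $\pi_1$. The likelihood is a product of polynomials in the $\theta_i$, of degrees equal to the numbers $n_i$ of observations in the pairs. The two mixture densities therefore agree on the event $\max n_i\le k$. Each $n_i$ is binomial with mean $2\lambda\log n$. For $k=\lceil2e^2\lambda\log n\rceil$, the event fails with probability at most $Ne^{-k}\to0$.

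The means of $\sum|\theta_i|$ under the two priors differ by at least $cN/k$, while the standard deviations are at most $\sqrt N=o(N/k)$. Comparing an estimate with the midpoint of the two mean targets, as above, shows that its maximal risk is at least
$$cvN/k\asymp r_n(\log n)^{-(d-1)/(d+1)}.$$

The last assertion of the theorem follows from part 1 for $d\le2$, from part 2 for $d=3$, and from part 3 and $\mathcal U\subset\mathcal F_M(\lambda)$ for $d\ge4$. ∎

*Proof of Theorem 3.* By (3), acceptance implies $\Delta(F)\le(2M+1)\|F_n-F\|+\kappa_\alpha$. By (4) and Proposition 1, the right side has expectation $O(r_n)$, uniformly over $\mathcal F$. Markov's inequality gives part 1.

For part 2, take $\Pi_2$ with $\eta<1-\alpha-\beta$. The average power under $\Pi_2$ is at most $\alpha+\eta<1-\beta$. ∎

## APPENDIX B: THE UPPER BOUND IN THREE DIMENSIONS

We prove Proposition 1 for $d=3$ and large $n$. The exponent $3/4$ arises from square summability over scales, as in the matching theorem of Leighton and Shor (1989) and its treatment by Talagrand (2014). The notation in this appendix is local.

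Two standard facts are used.

- **(U)** The expected supremum of $|F_n-F|$ over a union of $J$ classes of sets exceeds the largest individual expectation by at most $\sqrt{\log J/(2n)}$. This follows from bounded differences. Thus splitting into $n^{O(1)}$ classes costs only $o(r_n)$.
- **(B)** For $J$ functions bounded by 1, with variances at most $\sigma^2$, the expected maximum of the absolute centered sample means is at most $C(\sigma\sqrt{\log(2J)/n}+\log(2J)/n)$. This follows from Bernstein's inequality.

*Reduction to Convex Functions.* Let $\mathbb B$ be the unit ball. If a convex subset $K$ of the cube contains no ball of radius $1/n$, then $K^+=K+n^{-1}\mathbb B$ has volume $O(1/n)$. In that case $|(F_n-F)(K)|\le|(F_n-F)(K^+)|+C/n$. So it suffices to treat convex sets $K\subset[-1,2]^3$ that contain a ball of radius $1/n$.

By John's theorem, $T(\mathbb B)\subset K\subset T(3\mathbb B)$ for an affine map $T$. Its singular values lie between $1/(3n)$ and 3. After rounding its entries to multiples of $n^{-2}$, we still have $\frac12\mathbb B\subset T^{-1}K\subset4\mathbb B$. There are $n^{O(1)}$ rounded maps. By (U) we may fix one and change coordinates. Then $\frac12\mathbb B\subset K\subset4\mathbb B$, and the density is still bounded by a constant.

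Split the space into six cones like $\{z_3\ge\max(|z_1|,|z_2|)\}$, and treat each separately. On this cone use the coordinates $x=(z_1,z_2)/z_3\in I=[-1,1]^2$ and $y=1/z_3$. Then $K$ becomes $\{y\ge u(x)\}$, where $u(x)$ is the gauge function of $K$ at $(x,1)$. The function $u$ is convex and 2-Lipschitz on $\mathbf R^2$, with $u\ge1/4$ and $u(0)\le2$.

For any measurable $u$, let $A_u=\{x\in I,\ y\ge\max(u(x),1/4)\}$. The Jacobian is $y^{-4}$, so
$$F(A_u\triangle A_{u'})\le C\|u-u'\|_{L_1(I)}.\tag{B.1}$$

Choose $L$ with $4^L\asymp\sqrt n$. Uniformly bounded, uniformly Lipschitz convex functions on a square have $\epsilon$-entropy $O(1/\epsilon)$ in the supremum norm (Bronshtein 1976). Take a $4^{-L}$-net within our class and shift its members by $\pm4^{-L}$. The shifted functions bracket every $u$. At a cost of $O(n^{-1/2})$, we may thus restrict $u$ to a set of at most $\exp(C4^L)$ convex 2-Lipschitz functions with $|u(0)|\le3$.

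*Wavelet Coefficients.* Use compactly supported $C^2$ orthonormal wavelets with three vanishing moments (Daubechies 1992). Each of the three tensor wavelets $e$ can be written as $\partial_l^2\Theta$ for some $l\in\{1,2\}$, where $\Theta$ is $C^2$, is compactly supported, and has integral zero. Integration by parts gives, on $I$,
$$u=u_{-1}+\sum_{j\ge0}4^{-j}\sum_{k,e}d_{jke}\,e(2^jx-k),\qquad d_{jke}=4^j\int\Theta(2^jx-k)\,d\mu_l.$$
Here $\mu_l=\partial_l^2u$ is a positive measure, and $u_{-1}$ has boundedly many bounded coefficients.

At level $j$ we keep the $O(4^j)$ terms whose supporting squares meet $I$. All these squares lie inside a fixed square $I^*$ with integer corners, and $\mu_l(I^*)\le C$. Put $|d_j|_p^p=4^{-j}\sum_{k,e}|d_{jke}|^p$. Then $|d_j|_1\le C$. We claim that for $p=4/5$,
$$\sum_{j\ge0}|d_j|_p^2\le C.\tag{B.2}$$

To prove this, fix $e$. On $I^*$, let $m_i$ equal $4^i\mu_l(Q)$ on each half-open dyadic square $Q$ of side $2^{-i}$. Put $\delta_0=m_0$ and $\delta_i=m_i-m_{i-1}$. Since $0\le m_i\le4m_{i-1}$, we have
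$$\sqrt{m_i}\le\sqrt{m_{i-1}}+\frac{\delta_i}{2\sqrt{m_{i-1}}}-c\,\delta_i^2m_{i-1}^{-3/2},$$
with all terms read as zero where $m_{i-1}=0$. The middle term on the right integrates to zero. Telescoping gives $\sum_{i\ge1}\int\delta_i^2m_{i-1}^{-3/2}\le C$. By Hölder's inequality,
$$\|\delta_i\|_p^2\le\Big(\int\delta_i^2m_{i-1}^{-3/2}\Big)\Big(\int m_{i-1}\Big)^{3/2}.$$
Hence $\sum_{i\ge0}\|\delta_i\|_p^2\le C$.

Write $d_{jke}=\sum_id^{(i)}_{jk}$, where $d_{jk}^{(i)}=4^j\int\Theta(2^jx-k)\delta_i\,dx$.

For $i\le j$, this term vanishes unless the supporting square meets the boundary of a dyadic square of side $2^{-i}$. It is then bounded by a constant times the largest value of $|\delta_i|$ on the squares met. Each boundary meets $O(2^{j-i})$ supports. Therefore
$$|d_j^{(i)}|_p^p\le C2^{i-j}\|\delta_i\|_p^p.$$

For $i>j$, the function $\delta_i$ has mean zero on dyadic squares of side $2^{1-i}$, and $\Theta(2^jx-k)$ varies by $O(2^{j-i})$ on them. So $|d_{jk}^{(i)}|\le C8^{j-i}\sum_Q|\delta_i(Q)|$. Here $Q$ runs over the squares of side $2^{-i}$ whose parent meets the support, and $\delta_i(Q)$ is the value on $Q$. Subadditivity of $t\mapsto t^p$ gives
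$$|d_j^{(i)}|_p^p\le C8^{p(j-i)}4^{i-j}\|\delta_i\|_p^p=C2^{-2(i-j)/5}\|\delta_i\|_p^p.$$

Sum over $i$ and apply Young's convolution inequality in $\ell_{2/p}$. This proves (B.2).

*Nets.* For $0\le j\le L$, round $|d_j|_p$ up to a positive multiple $b_j$ of $L^{-1/2}$. By (B.2), $\sum b_j^2\le C$, so the positive integers $b_j\sqrt L$ have sum at most $CL$. There are at most $2^{CL}=n^{O(1)}$ such sequences. By (U) we may fix one.

For $0\le i\le L$ define $\pi_iu$ as follows. Drop the levels $j>L$. Round the coefficients of $u_{-1}$ to multiples of $8^{-i}$. Round each $d_{jke}$ toward zero to a multiple of $b_j\tau$, where $\tau=32^m$ and $m=j-i$.

Since $\min(|d|,b_j\tau)\le|d|^p(b_j\tau)^{1-p}$, the $L_1$ error at level $j$ is at most
$$C4^{-j}b_j\min(\tau,\tau^{1/5})\le C4^{-i}2^{-|m|}b_j.$$
Consequently,
$$\|u-\pi_iu\|_{L_1(I)}\le C4^{-i}\beta_i,\qquad\beta_i=2^{-i}+4^{i-L}+\sum_{j=0}^L2^{-|i-j|}b_j.\tag{B.3}$$

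The rounded coefficients at level $j$ are described by an integer vector $z$ with $O(4^j)$ entries and $\sum|z_k|^p\le4^j16^{-m}$. For any $s>0$, the logarithm of the number of such vectors is at most
$$s4^j16^{-m}+C4^j\log\sum_{z\in\mathbf Z}e^{-s|z|^p}.$$
For $m\ge0$ take $s=2m+1$, which gives $C4^i\big((2m+1)4^{-m}+(4/e^2)^m\big)$. For $m<0$ take $s=16^m$, which gives $C4^i4^m(1+|m|)$. Both bounds are summable in $m$, and $u_{-1}$ adds $O(1+i)$. Thus $\pi_iu$ takes at most $\exp(C4^i)$ values.

*Chaining.* Put $\pi_{L+1}u=u$. By (B.1) and (B.3), the difference between the indicators of $A_{\pi_iu}$ and $A_{\pi_{i+1}u}$ has variance at most $C4^{-i}\beta_i$. There are at most $\exp(C4^i)$ such differences, and $\pi_0u$ takes boundedly many values. Fact (B) now gives
$$\mathbb E\sup_u|(F_n-F)(A_u)|\le\frac C{\sqrt n}+C\sum_{i=0}^L\Big(\sqrt{\frac{\beta_i}n}+\frac{4^i}n\Big)\le\frac C{\sqrt n}\Big(1+\sum_{j=0}^L\sqrt{b_j}\Big).$$
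By Hölder's inequality, $\sum_j\sqrt{b_j}\le(L+1)^{3/4}(\sum_jb_j^2)^{1/4}\le CL^{3/4}$. This proves Proposition 1. ∎
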